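# MINIMIZING MOMENTS BY FINITE DIFFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Mycielski and Szeptycki, in a more general form. Let $F:\mathbb R\to\mathbb R$ be convex and tend to $\infty$ at $\pm\infty$, and let $f:\mathbb R\to\mathbb R$ be arbitrary. If, for each random variable $X$ with at most two values, every $t$ minimizing $E(F(X-t))$ also minimizes $E(f(X-t))$, then $f=\alpha F+\beta$ with $\alpha\ge0$.

The mean of a square integrable random variable $X$ minimizes $E((X-t)^2)$, and its medians minimize $E(|X-t|)$. It is natural to ask whether the function under the expectation can be recovered from these minimizers, up to a nonnegative factor and an additive constant. For the mean, this was conjectured by M. Rubin. Mycielski and Szeptycki [5] proved it for every even strictly convex function and for $|x|$. The aim of this note is to give a simpler proof of their theorem.

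As in [5], a *two-valued* random variable takes values $a$ and $b$ with probabilities $p$ and $1-p$, where $a=b$ and $p\in\{0,1\}$ are allowed. All functions are real valued and defined on $\mathbb R$. If $F$ is even and strictly convex, $\xi_F(X)$ denotes the unique $t$ minimizing $E(F(X-t))$.

**Theorem 1** (Mycielski and Szeptycki [5, Theorem 2]). *Assume one of the following.*

*(i) $F$ is even and strictly convex, and $\xi_F(X)$ minimizes $E(f(X-t))$ for every two-valued $X$.*

*(ii) $F(x)=|x|$, and every median of $X$ minimizes $E(f(X-t))$ for every two-valued $X$.*

*Then $f=\alpha F+\beta$ for some constants $\alpha\ge0$ and $\beta$.*

Related results are known in statistics. Savage [6] characterized the squared error among losses for the mean that depend only on the error. Fissler and Ziegel [3, Proposition 4.7] treat other functionals under regularity assumptions. Duerinckx, Ley and Swan [2, Theorem 4.1], following a line of work that begins with Gauss, prove an analogue for maximum likelihood estimators of location with continuously differentiable densities.

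The difficulty in Theorem 1 is that $f$ is not even assumed to be measurable, and $F$ may have corners. The only proof of the full statement known to us is that of [5]. In case (i) it splits $f$ into even and odd parts. The even part is shown to be locally bounded and midpoint convex, hence convex, and is then differentiated. The odd part is eliminated by smoothing a second difference inequality. Case (ii) has a separate proof based on Cauchy's equation.

The proof below treats both cases at once, and at no stage needs any regularity of $f$. It uses neither the evenness nor the strict convexity of $F$, so it gives the following.

**Theorem 2.** *Let $F$ be convex, with $F(x)\to\infty$ as $|x|\to\infty$. Suppose that for every two-valued $X$, every $t$ which minimizes $E(F(X-t))$ also minimizes $E(f(X-t))$. Then $f=\alpha F+\beta$ for some constants $\alpha\ge0$ and $\beta$.*

This contains Theorem 1. In case (i) we have $F(\pm1)>F(0)$, so $F$ tends to $\infty$ at both ends by convexity. In case (ii), the minimizers of $E(|X-t|)$ are exactly the medians of $X$.

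**Remark 1.** The constant random variables, which are also used in [5], cannot be omitted. Take $F(x)=x^2$, and let $f=F$ except that $f(0)=1$. If $X$ takes two distinct values, both with positive probability, then $X-E(X)$ never vanishes. Since $f\ge F$, the mean still minimizes $E(f(X-t))$.

**Remark 2.** Theorem 2 fails for every nonconstant convex $F$ that violates the growth condition. Such an $F$ is monotone, so a minimizer of $E(F(X-t))$ minimizes $F(a-t)$ separately for each atom $a$ of $X$. Thus $f=e^F$ satisfies the hypothesis but not the conclusion.

Before the proof we record what is needed about $F$. Write $\Delta_hg(x)=g(x+h)-g(x)$, and let $s$ be the right derivative of $F$. The graph of $F$ lies above its supporting lines at $x$ and at $x+h$, that is,

$$h\,s(x)\le\Delta_hF(x)\le h\,s(x+h)\qquad\text{for all real }x,h.\tag{1}$$

This has two immediate consequences.

(A) *For large $|x|$, $s(x)$ has the sign of $x$. For fixed $h\ne0$ and large $|x|$, $\Delta_hF(x)$ has the sign of $hx$. In particular, $s$ and $\Delta_hF$ take both positive and negative values, and $\Delta_hF$ is not periodic.*

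Indeed, (1) gives $x\,s(x)\ge F(x)-F(0)>0$ for large $|x|$. For fixed $h\neq0$ and large $|x|$, both bounds in (1) therefore have the sign of $hx$.

(B) *The Riemann sums $R_n(x)=\frac hn\sum_{k=0}^{n-1}s\left(x+\frac{kh}n\right)$ tend to $\Delta_hF(x)$ as $n\to\infty$.*

Indeed, adding (1) over $n$ consecutive increments $h/n$ gives $0\le\Delta_hF(x)-R_n(x)\le\frac hn\Delta_hs(x)$.

**Proof of Theorem 2.** We show in turn that:

1) for every $h$ there is a constant $c_h$ such that $\Delta_hf\ge c_hs$;

2) for every $h\neq0$ there is a constant $\alpha_h$ such that $\Delta_hf=\alpha_h\Delta_hF$;

3) $f-\alpha_1F$ is constant, and $\alpha_1\ge0$.

*Step 1).* Let $X$ be two-valued with $E(s(X))=0$. By (1), $E(\Delta_hF(X))\ge0$ for all $h$, which means that $t=0$ minimizes $E(F(X-t))$. The hypothesis then gives

$$E(\Delta_hf(X))\ge0\qquad\text{for all }h.\tag{2}$$

If $s(x)<0<s(y)$, let $X$ take the values $x$ and $y$ with probabilities proportional to $-1/s(x)$ and $1/s(y)$. Then $E(s(X))=0$, and (2) becomes

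$$\frac{\Delta_hf(x)}{s(x)}\le\frac{\Delta_hf(y)}{s(y)}.$$

Let $c_h$ be the supremum of the left side over all $x$ with $s(x)<0$. It is finite because $s$ takes both signs, and it lies between the two sides for all such $x$ and $y$. Hence $\Delta_hf\ge c_hs$ wherever $s\ne0$. At a point $x$ with $s(x)=0$, the required inequality is (2) for the constant variable $X=x$.

*Step 2).* Fix $h\ne0$ and put $a_n=\frac nh\,c_{h/n}$. By Step 1), for all $x$ and $n$,

$$\Delta_hf(x)=\sum_{k=0}^{n-1}\Delta_{h/n}f\Big(x+\frac{kh}n\Big)\ge a_nR_n(x).\tag{3}$$

By (A) and (B), $R_n(x)$ has a positive limit for some $x$ and a negative limit for another. At the first point, (3) shows that the sequence $(a_n)$ is bounded above, and at the second, that it is bounded below. Let $\alpha_h$ be the limit of a convergent subsequence. Passing to the limit in (3), we get

$$\Delta_hf(x)\ge\alpha_h\Delta_hF(x)\qquad\text{for all }x.$$

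The same inequality for the increment $-h$, taken at the point $x+h$, reads $\Delta_hf(x)\le\alpha_{-h}\Delta_hF(x)$. Thus

$$\alpha_h\Delta_hF\le\Delta_hf\le\alpha_{-h}\Delta_hF.$$

Since $\Delta_hF$ takes both signs, $\alpha_h=\alpha_{-h}$, and equality holds throughout.

*Step 3).* Put $\alpha=\alpha_1$ and $u=f-\alpha F$. By Step 2), $u$ has period $1$. For every $h\neq0$, so does

$$\Delta_hu=(\alpha_h-\alpha)\Delta_hF.$$

But $\Delta_hF$ is not periodic, so $\alpha_h=\alpha$ and $\Delta_hu=0$. As $h$ is arbitrary, $u$ is a constant $\beta$. Finally, $F$ attains a minimum, so by the hypothesis with $X=0$, the function $f=\alpha F+\beta$ does too. Since $F$ is unbounded above, $\alpha\ge0$. $\square$

The device of Step 1), placing a constant between two families of ratios, is known from the comparison of means and estimators; see Barczy and Páles [1, proof of Theorem 3.1]. The resulting inequality is a finite difference version of Osband's principle [4, Section 2.4], according to which the derivative of a consistent loss is a multiple of the function defining the first order condition. Summation over a fine partition is of course also classical. The simplification comes from applying these devices to the increments of $f$ one $h$ at a time, and then linking the different $h$ by periodicity instead of continuity.
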